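\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Res}{\mathscr{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{STEP-#1:} \emph{#2}}

\begin{document}

\title[A short proof of an approximate controllability theorem]
{A Short Proof of an Approximate Controllability Theorem for Neutral
Integro-Differential Inclusions with Compact Resolvent Family}
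\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, hemivariational inequality, nonlocal
condition, resolvent family, Bohnenblust--Karlin theorem}

\begin{abstract}
Jindal, Arora and Mohan recently gave an approximate controllability theorem for
neutral integro-differential inclusions with a Clarke subdifferential, in a
separable Banach space with uniformly convex dual. They assume a compact
resolvent family, a subdifferential of sublinear growth, a bounded compact
nonlocal term with convex values and closed graph, and an approximately
controllable linear part whose Gramians satisfy a uniform bound. We prove this
theorem by one application of the Bohnenblust--Karlin fixed point theorem. The
control is sought in the convex hull of finitely many functions, and the target
is imposed as a convex constraint. No duality mapping, regularized Gramian or
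passage to the limit in a parameter is needed. The same proof works in every
separable reflexive space and allows the nonlocal term to grow sublinearly. When
the control operator has dense range, the bound on the Gramians can be omitted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature survey}
Hemivariational inequalities describe systems whose energy is locally Lipschitz
but need not be smooth or convex \cite{Pan,MOS}. Their approximate
controllability is usually studied through a differential inclusion containing
the Clarke subdifferential of the energy; see \cite{LiuLi} for Hilbert spaces.

In Banach spaces, the usual method is that of Mahmudov \cite{Mah}. The control is
given by a formula containing
$\mathcal{J}(\varepsilon\mathtt{I}+R(a)\mathcal{J})^{-1}$, where $\mathcal{J}$ is
the duality mapping and $R(a)$ is the controllability Gramian. One solves a fixed
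point problem for each $\varepsilon>0$ and then lets $\varepsilon\to0$. For
inclusions there is an obstacle: $\mathcal{J}$ is nonlinear, so the resulting
multimap on trajectories need not have convex values. Kumbhakar, Deeksha and
Pandey \cite{KDP} avoided this obstacle, for fractional problems in
super-reflexive spaces, by moving the fixed point problem to the space of
selections. Pinaud and Henr\'iquez \cite{PH} treated general nonlocal conditions
and introduced the Gramian bound \textit{(R)} recalled in Section \ref{sec4}.
Jindal, Arora and Mohan \cite{JAM} combined these two devices for neutral
integro-differential inclusions. Their main result, \cite[Theorem 4.7]{JAM}, is
the subject of this paper.

Our argument comes from an older line of work. Building the target condition into
a convex-valued multimap goes back, in finite dimensions, to Tarnove \cite{Tar}
and Dauer \cite{Dau}. Fabre, Puel and Zuazua \cite{FPZ} used a fixed point
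argument of Kakutani type for the approximate controllability of the semilinear
heat equation. The use of compactness to pass from a family of affine control
problems to a nonlinear one is central in the work of Seidman \cite{Sei} and of
Naito and Seidman \cite{NS}. We claim none of these ideas. Our contribution is to
show that, combined with a finite net of controls, they give the whole of
\cite[Theorem 4.7]{JAM} in a few lines.

\subsection{The model problem}
Let $I=[0,a]$, let $\V$ be a real separable reflexive Banach space, and let $\UU$
be a real separable Hilbert space, identified with its dual. The problem studied
in \cite{JAM} is
\begin{equation}\label{HV}
\left\{
\begin{aligned}
&\Big\langle v^*,\,-\frac{d}{dt}\Big(q(t)+\int_0^tN(t-s)q(s)\,ds\Big)
 +\mathscr{A}q(t)+\int_0^tG(t-s)q(s)\,ds+Bu(t)\Big\rangle\\
&\qquad+\F^0(t,q(t);H^*v^*)\ge0\quad\text{for all }v^*\in\V^*,\ t\in(0,a],\\
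&q(0)\in q_0+h(q).
\end{aligned}
\right.
\end{equation}
Here $\mathscr{A}$ and $G(t)$ are closed linear operators in $\V$. The linear
operators $N(t):\V\to\V$, $B:\UU\to\V$ and $H:\V^*\to\V$ are bounded. The control
$u$ belongs to $\LL^2(I,\UU)$, the symbol $\F^0$ denotes the Clarke directional
derivative of a potential $\F:I\times\V\to\mathbb{R}$, and $h$ is a multimap from
$\CC(I,\V)$ to $\V$.

We assume that the linear part has a resolvent family which is compact for
positive times. We also assume the conditions \textit{(F1)}, \textit{(F2)}$'$ and
\textit{(H1)}--\textit{(H3)} of \cite{JAM}, recalled in Section \ref{sec3}. In
this setting we prove the following.
\begin{enumerate}
\item Suppose that $h$ grows sublinearly, and that the linear system can be
steered from $0$ arbitrarily close to any $y\in\V$ along a trajectory bounded by
a fixed multiple of $\|y\|$. Then the inclusion associated with \eqref{HV} is
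approximately controllable (Theorem \ref{main}).
\item Both assumptions follow from those of \cite[Theorem 4.7]{JAM}, so that
theorem is a special case (Corollary \ref{cor}). The assumption on the linear
system also holds whenever $B$ has dense range (Lemma \ref{dense}).
\end{enumerate}

\subsection{Novelties, difficulties and approaches}
The proof differs from that of \cite{JAM} in three ways.
\begin{enumerate}
\item \emph{There is no formula for the control.} The trajectories that end
within $\varepsilon$ of the target form a convex set. Convexity is lost only when
a nonlinear rule picks one of them, so we do not pick one. This removes the
duality mapping and the uniform convexity of $\V^*$. It also removes the results
on the existence, continuity and asymptotics of
$(\varepsilon\mathtt{I}+R(a)\mathcal{J})^{-1}$, and the limit $\varepsilon\to0$.
\item \emph{Finitely many controls suffice.} The errors that the control must
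correct at time $a$ form a relatively compact set. We choose one control for each
point of a finite net in this set and work in their convex hull, which is compact
in norm.
\item \emph{There is one fixed point problem.} In \cite{JAM}, a first fixed point
is found in the weak topology of $\LL^1(I,\V^*)$ with the initial value frozen.
A second one is then sought for the initial value. This requires following the
first fixed point, which need not be unique, as the initial value varies. Here
the selection, the initial value and the control are found together, in the norm
topology of $\CC(I,\V)$.
\end{enumerate}
Like the earlier proofs, ours needs a compactness lemma and a selection lemma.
These are quoted from the literature in \cite{JAM}. We include short proofs of
both, so that only textbook results are used without proof.

\subsection{Organization of the paper}
Section \ref{sec2} fixes the notation and states the results that we quote.
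Section \ref{sec3} studies the solution multimap of the uncontrolled problem and
deduces the existence of mild solutions. Section \ref{sec4} contains the
controllability theorem. Section \ref{sec5} applies it to control operators with
dense range.

\section{Preliminaries}\label{sec2}
We write $\langle\cdot,\cdot\rangle$ for the pairing of $\V^*$ with $\V$, and
$\|\cdot\|_\infty$ for the norm of $\CC(I,\V)$. The closed ball of radius $r$
about $0$ in $\CC(I,\V)$ is denoted by $\Ball_r$.

Since $\V$ is separable and reflexive, so is $\V^*$, and the following standard
facts apply (see \cite[Chapters II--IV]{DU}). The space $\LL^2(I,\V^*)$ is
reflexive. The dual of $\LL^1(I,\V)$ is $\LL^\infty(I,\V^*)$. A weakly continuous
function from $I$ to $\V^*$ is strongly measurable. We also use the continuity of
translations in $\LL^1(\mathbb{R},\V^*)$.

\subsection{Resolvent family}
Let $(\Res(t))_{t\ge0}$ be the resolvent family, that is, the solution operator,
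of
\[
\frac{d}{dt}\Big(q(t)+\int_0^tN(t-s)q(s)\,ds\Big)
=\mathscr{A}q(t)+\int_0^tG(t-s)q(s)\,ds,\qquad q(0)=q_0 .
\]
In \cite{JAM} its existence is ensured by conditions \textit{(A1)}--\textit{(A4)},
taken from \cite{DHH}. We need only the following properties, which are assumed
throughout.
\begin{itemize}
\item[\textit{(K)}] The map $\Res:I\to\mathcal{L}(\V)$ is strongly continuous,
$\Res(0)=\mathtt{I}$, and $\Res(t)$ is compact for $0<t\le a$.
\end{itemize}
By the uniform boundedness principle, $M:=\sup_{t\in I}\|\Res(t)\|$ is finite.
For $x^*\in\V^*$, the function $\Res(\cdot)^*x^*$ is weakly continuous, and hence
strongly measurable. The formulas
\[
(\Theta f)(t)=\int_0^t\Res(t-s)Hf(s)\,ds,\qquad
(Lu)(t)=\int_0^t\Res(t-s)Bu(s)\,ds
\]
define bounded linear operators $\Theta:\LL^1(I,\V^*)\to\CC(I,\V)$ and
$L:\LL^2(I,\UU)\to\CC(I,\V)$. Continuity in $t$ follows from dominated
convergence.

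\subsection{Multivalued maps}
We use the following form of Kakutani's theorem.

\begin{theorem}[Bohnenblust--Karlin \cite{BK}]\label{BK}
Let $K$ be a nonempty closed convex subset of a Banach space. Suppose that
$\Gamma:K\multimap K$ has nonempty convex values and closed graph, and that
$\Gamma(K)$ is relatively compact. Then $q\in\Gamma(q)$ for some $q\in K$.
\end{theorem}

For a locally Lipschitz function $\phi:\V\to\mathbb{R}$, put
\[
\phi^0(x;v)=\limsup_{\xi\to x,\ \lambda\downarrow0}
\frac{\phi(\xi+\lambda v)-\phi(\xi)}{\lambda},\qquad
\partial\phi(x)=\{x^*\in\V^*:\langle x^*,v\rangle\le\phi^0(x;v)
\text{ for all }v\in\V\}.
\]
By \cite[Propositions 2.1.1 and 2.1.2]{Cla}, the function $\phi^0(x;v)$ is
sublinear and continuous in $v$, and upper semicontinuous in $x$. The set
$\partial\phi(x)$ is nonempty, convex and bounded by any Lipschitz constant of
$\phi$ near $x$, and
\begin{equation}\label{max}
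\phi^0(x;v)=\max\{\langle x^*,v\rangle:x^*\in\partial\phi(x)\}.
\end{equation}
For $\F(t,x)$, these operations are taken in the variable $x$.

\subsection{Differential inclusion problem}
The inclusion associated with \eqref{HV} is
\begin{equation}\label{DI}
\left\{
\begin{aligned}
&\frac{d}{dt}\Big(q(t)+\int_0^tN(t-s)q(s)\,ds\Big)\in
\mathscr{A}q(t)+\int_0^tG(t-s)q(s)\,ds+H\partial\F(t,q(t))+Bu(t),\\
&q(0)\in q_0+h(q).
\end{aligned}
\right.
\end{equation}
It implies \eqref{HV}, because every $x^*\in\partial\F(t,q(t))$ satisfies
$\langle v^*,Hx^*\rangle=\langle x^*,H^*v^*\rangle\le\F^0(t,q(t);H^*v^*)$.
For $q\in\CC(I,\V)$, define
\begin{align*}
S(q)&=\{f\in\LL^1(I,\V^*):f(t)\in\partial\F(t,q(t))\text{ for a.e. }t\in I\},\\
\Lambda(q)&=\{\Res(\cdot)(q_0+z)+\Theta f:\ z\in h(q),\ f\in S(q)\}.
\end{align*}
In this notation, \cite[Definition 3.1]{JAM} reads as follows.

\begin{definition}
A \emph{mild solution} of \eqref{DI} with control $u\in\LL^2(I,\UU)$ is a
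function $q\in\CC(I,\V)$ such that $q\in\Lambda(q)+Lu$.
\end{definition}

\section{Existence of Mild Solution}\label{sec3}
The following hypotheses, labelled as in \cite{JAM}, are assumed throughout this
section.
\begin{itemize}
\item[\textit{(F1)}] The function $\F(t,x)$ is measurable in $t$ for every $x$,
and locally Lipschitz in $x$ for almost every $t$.
\item[\textit{(F2)}$'$] For each $r>0$ there is $\gamma_r\in\LL^1(I,\mathbb{R}^+)$
such that, for almost every $t$, we have $\|x^*\|\le\gamma_r(t)$ whenever
$\|x\|\le r$ and $x^*\in\partial\F(t,x)$. Moreover,
$\liminf_{r\to\infty}r^{-1}\|\gamma_r\|_{\LL^1}=0$.
\item[\textit{(H1)}] For each $r>0$, the number
$\Phi_r:=\sup\{\|z\|:z\in h(\Ball_r)\}$ is finite.
\item[\textit{(H2)}] The values of $h$ are nonempty, closed and convex, and $h$
is compact: it sends bounded sets to relatively compact sets.
\item[\textit{(H3)}] The graph of $h$ is closed in $\CC(I,\V)\times\V$.
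\end{itemize}

The first two lemmas are of a known type. Compare \cite{BHV} for the first, in
the case of semigroups, and \cite[Lemma 5.3]{MOS} for the second.

\begin{lemma}\label{compact}
Let $\gamma\in\LL^1(I,\mathbb{R}^+)$, and let $f_n\in\LL^1(I,\V^*)$ satisfy
$\|f_n(t)\|\le\gamma(t)$ a.e. Then there is $f\in\LL^1(I,\V^*)$ such that, along
a subsequence, $f_n\to f$ weakly in $\LL^1(I,\V^*)$ and $\Theta f_n\to\Theta f$
in $\CC(I,\V)$.
\end{lemma}

\begin{proof}
We may assume $\gamma\ge1$, and we pass to subsequences without relabelling. The
functions $f_n/\sqrt\gamma$ are bounded in the reflexive space $\LL^2(I,\V^*)$.
Multiplication by $\sqrt\gamma$ maps this space boundedly into $\LL^1(I,\V^*)$.
Hence we may assume that $f_n\to f$ weakly in $\LL^1(I,\V^*)$. We have
$\|f(t)\|\le\gamma(t)$ a.e., since this condition defines a closed convex set.
Thus $g_n:=H(f_n-f)$ tends weakly to $0$ in $\LL^1(I,\V)$, and
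$\|g_n(t)\|\le2\|H\|\gamma(t)$ a.e.

Choose $t_n\in I$ and $x_n^*$ in the closed unit ball of $\V^*$ with
\[
\|\Theta(f_n-f)\|_\infty=\langle x_n^*,\Theta(f_n-f)(t_n)\rangle .
\]
We may assume that $t_n\to t_0$ and that $x_n^*\to x^*$ weakly. Put
$\psi_n(\tau)=\Res(\tau)^*x_n^*$ and $\psi(\tau)=\Res(\tau)^*x^*$ for
$0<\tau\le a$, and extend these functions by zero to $\mathbb{R}$. They are
bounded by $M$. Since $\Res(\tau)^*$ is compact, $\psi_n(\tau)\to\psi(\tau)$ in
norm for every $\tau$, and so $\psi_n\to\psi$ in $\LL^1(\mathbb{R},\V^*)$. By the
continuity of translations, $\varphi_n:=\psi_n(t_n-\cdot)$ tends to
$\varphi:=\psi(t_0-\cdot)$ in $\LL^1(\mathbb{R},\V^*)$, and we may assume that it
does so almost everywhere. Now
\[
\|\Theta(f_n-f)\|_\infty=\int_I\langle\varphi_n(s),g_n(s)\rangle\,ds
\le2\|H\|\int_I\gamma(s)\|\varphi_n(s)-\varphi(s)\|\,ds
+\int_I\langle\varphi(s),g_n(s)\rangle\,ds .
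\]
On the right, the first term tends to $0$ by dominated convergence, and the
second by the weak convergence of $g_n$.
\end{proof}

\begin{lemma}\label{selection}
Let $r>0$. For every $q\in\Ball_r$, the set $S(q)$ is nonempty and convex. If
$q_n\to q$ in $\Ball_r$, $f_n\in S(q_n)$ and $f_n\to f$ weakly in
$\LL^1(I,\V^*)$, then $f\in S(q)$.
\end{lemma}

\begin{proof}
Convexity is inherited from $\partial\F$. Put $\gamma=1+\gamma_r$, and let $D$ be
a countable dense subset of $\V$. For measurable $v:I\to\V$, the function
$t\mapsto\F^0(t,q(t);v(t))$ is measurable. Indeed, by \textit{(F1)}, the upper
limit defining it can be computed with $\xi=q(t)+d$, $d\in D$, and rational
$\lambda$, and each of these difference quotients is measurable in $t$. By
\eqref{max}, its absolute value is at most $\gamma(t)\|v(t)\|$.

A function $f\in\LL^1(I,\V^*)$ belongs to $S(q)$ if and only if
\begin{equation}\label{test}
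\int_E\langle f(t),x\rangle\,dt\le\int_E\F^0(t,q(t);x)\,dt
\quad\text{for all }x\in\V\text{ and all measurable }E\subset I .
\end{equation}
Necessity is clear. Conversely, \eqref{test} gives
$\langle f(t),x\rangle\le\F^0(t,q(t);x)$ for all $x\in D$ and all $t$ outside one
null set, and both sides are continuous in $x$.

The functional $v\mapsto\int_I\gamma(t)^{-1}\F^0(t,q(t);v(t))\,dt$ on
$\LL^1(I,\V)$ is sublinear and is dominated by the norm. By the Hahn--Banach
theorem it has a linear minorant. This minorant is bounded, so it is represented
by some $g\in\LL^\infty(I,\V^*)$. Taking $v=\gamma\mathbf{1}_Ex$ shows that
$f=\gamma g$ satisfies \eqref{test}. Thus $S(q)\ne\emptyset$.

For the last assertion, write \eqref{test} for $(f_n,q_n)$ and take upper limits.
On the left, use weak convergence. On the right, use Fatou's lemma with the
majorant $\gamma\|x\|$, and the upper semicontinuity of $\F^0(t,\cdot\,;x)$. The
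result is \eqref{test} for $(f,q)$.
\end{proof}

\begin{lemma}\label{Lambda}
Let $r>0$ and put
\[
\rho(r)=M\big(\|q_0\|+\Phi_r+\|H\|\,\|\gamma_r\|_{\LL^1}\big).
\]
On $\Ball_r$, the multimap $\Lambda$ has nonempty convex values and closed graph.
The set $\Lambda(\Ball_r)$ is a relatively compact subset of $\Ball_{\rho(r)}$.
\end{lemma}

\begin{proof}
The set $\Lambda(q)$ is an affine image of the nonempty convex set
$h(q)\times S(q)$. The bound $\rho(r)$ follows from the triangle inequality.

Let $q_n\in\Ball_r$ and $p_n=\Res(\cdot)(q_0+z_n)+\Theta f_n$, with
$z_n\in h(q_n)$ and $f_n\in S(q_n)$. By \textit{(H2)} and Lemma \ref{compact},
along a subsequence we have $z_n\to z$, $f_n\to f$ weakly, and
\[
p_n\to p:=\Res(\cdot)(q_0+z)+\Theta f\quad\text{in }\CC(I,\V).
\]
This proves relative compactness. If also $q_n\to q$, then $z\in h(q)$ by
\textit{(H3)} and $f\in S(q)$ by Lemma \ref{selection}. Hence $p\in\Lambda(q)$,
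and the graph is closed.
\end{proof}

These lemmas give at once the existence result \cite[Theorem 3.2]{JAM}, which is
the case where $\gamma_r$ does not depend on $r$. It is not needed later.

\begin{theorem}
Assume (K), (F1), (F2)$'$ and (H1)--(H3). Let $u\in\LL^2(I,\UU)$, and suppose
that $\rho(r)+M\|B\|a^{1/2}\|u\|_{\LL^2}\le r$ for some $r>0$. Then \eqref{DI}
has a mild solution with control $u$.
\end{theorem}

\begin{proof}
Since $\|Lu\|_\infty\le M\|B\|a^{1/2}\|u\|_{\LL^2}$, Lemma \ref{Lambda} shows
that Theorem \ref{BK} applies to $q\mapsto\Lambda(q)+Lu$ on $\Ball_r$.
\end{proof}

\section{Approximate Controllability of Systems}\label{sec4}

\begin{definition}
The system \eqref{DI} is \emph{approximately controllable} on $I$ if, given
$q_0,\tilde q\in\V$ and $\varepsilon>0$, there are a control $u\in\LL^2(I,\UU)$
and a mild solution $q$ with this control such that
$\|q(a)-\tilde q\|\le\varepsilon$.
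\end{definition}

The \emph{linear system} is \eqref{DI} with $\F=0$ and $h=\{0\}$. It is
approximately controllable exactly when $\{(Lu)(a):u\in\LL^2(I,\UU)\}$ is dense
in $\V$. Define
\[
R(t)x^*=\int_0^t\Res(t-s)BB^*\Res(a-s)^*x^*\,ds,\qquad t\in I,\ x^*\in\V^* .
\]
In \cite[Theorem 4.7]{JAM}, the linear system is assumed to be approximately
controllable (this is stated just before that theorem), and two more conditions
are imposed.
\begin{itemize}
\item[\textit{(H6)}] $\sup_{r>0}\Phi_r<\infty$.
\item[\textit{(R)}] There is $C_0\ge1$ such that
$\|R(t)x^*\|\le C_0\|R(a)x^*\|$ for all $t\in I$ and $x^*\in\V^*$.
\end{itemize}
The second is written there as $\|R(t)R(a)^{-1}\|\le C_0$ on
$\operatorname{Im}R(a)$. Our proof uses only the following consequences.
\begin{itemize}
\item[\textit{(H6)}$'$] $\Phi_r/r\to0$ as $r\to\infty$.
\item[\textit{(R)}$'$] There is $C_0\ge1$ such that, for all $y\in\V$ and
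$\varepsilon>0$, some $u\in\LL^2(I,\UU)$ satisfies
\[
\|(Lu)(a)-y\|<\varepsilon\quad\text{and}\quad\|Lu\|_\infty\le C_0\|y\| .
\]
\end{itemize}

\begin{lemma}\label{linear}
If the linear system is approximately controllable and (R) holds, then (R)$'$
holds.
\end{lemma}

\begin{proof}
For $x^*\in\V^*$, put $u_{x^*}=B^*\Res(a-\cdot)^*x^*\in\LL^2(I,\UU)$. Then
\[
Lu_{x^*}=R(\cdot)x^*,\qquad
\langle x^*,(Lu)(a)\rangle=(u_{x^*},u)_{\LL^2}\quad\text{for all }u\in\LL^2(I,\UU).
\]
Suppose that $x^*$ vanishes on $\operatorname{Im}R(a)$. Taking $u=u_{x^*}$ gives
$u_{x^*}=0$. Then $x^*$ vanishes at every $(Lu)(a)$, so $x^*=0$. Hence
$\operatorname{Im}R(a)$ is dense in $\V$.

If $y=0$, take $u=0$. Otherwise, the nonempty open set
$\{w\in\V:\|w\|<\|y\|,\ \|w-y\|<\varepsilon\}$ contains a point $R(a)x^*$. By
\textit{(R)}, the control $u_{x^*}$ has the required properties.
\end{proof}

Since $u_{x^*}=0$ also gives $R(a)x^*=0$, the lemma remains true if approximate
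controllability is replaced by the injectivity of $R(a)$, which is implicit in
the notation $R(a)^{-1}$.

\begin{theorem}\label{main}
Let $\V$ be separable and reflexive. Assume (K), (F1), (F2)$'$, (H1)--(H3),
(H6)$'$ and (R)$'$. Then \eqref{DI} is approximately controllable on $I$.
\end{theorem}

\begin{proof}
Fix $q_0,\tilde q\in\V$ and $\varepsilon>0$. By \textit{(F2)}$'$ and
\textit{(H6)}$'$, we have $\liminf_{r\to\infty}\rho(r)/r=0$. So we can fix $r>0$
with
\begin{equation}\label{radius}
\rho(r)+C_0\big(\|\tilde q\|+\rho(r)\big)\le r .
\end{equation}

\step{I}{Choice of finitely many controls.}
By Lemma \ref{Lambda}, the set
\[
Z=\{\tilde q-p(a):p\in\Lambda(\Ball_r)\}
\]
is relatively compact in $\V$, and its elements have norm at most
$\|\tilde q\|+\rho(r)$. Let $y_1,\dots,y_m\in Z$ be an $\varepsilon/2$-net of
$Z$. By \textit{(R)}$'$ and \eqref{radius}, there are controls $u_1,\dots,u_m$
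with
\[
\|(Lu_i)(a)-y_i\|<\varepsilon/2,\qquad\|Lu_i\|_\infty\le r-\rho(r).
\]
The convex hull $W$ of $Lu_1,\dots,Lu_m$ is a compact convex subset of
$\Ball_{r-\rho(r)}$. Each of its elements has the form $Lu$, where $u$ is a convex
combination of the $u_i$.

\step{II}{The fixed point.}
The set $T=\{y\in\CC(I,\V):\|y(a)-\tilde q\|\le\varepsilon\}$ is closed and
convex. Define
\[
\Gamma(q)=\big(\Lambda(q)+W\big)\cap T,\qquad q\in\Ball_r .
\]
By Lemma \ref{Lambda}, the values of $\Gamma$ are convex, and they lie in the
relatively compact subset $\Lambda(\Ball_r)+W$ of $\Ball_r$.

The values are nonempty. Indeed, take any $p\in\Lambda(q)$ and choose $i$ with
$\|\tilde q-p(a)-y_i\|\le\varepsilon/2$. Then $p+Lu_i\in\Gamma(q)$.

The graph is closed. Indeed, suppose that $q_n\to q$ in $\Ball_r$ and
$p_n+w_n\to y$, where $p_n\in\Lambda(q_n)$, $w_n\in W$ and $p_n+w_n\in T$. Then
$y\in T$. Along a subsequence $w_n\to w\in W$, so $p_n\to y-w$, and
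$y-w\in\Lambda(q)$ by Lemma \ref{Lambda}. Hence $y\in\Gamma(q)$.

Theorem \ref{BK} now gives $q\in\Gamma(q)$. This means that $q\in\Lambda(q)+Lu$
for some control $u$, and that $\|q(a)-\tilde q\|\le\varepsilon$.
\end{proof}

\begin{corollary}[{\cite[Theorem 4.7]{JAM}}]\label{cor}
Let $\V$ be a separable Banach space with uniformly convex dual, and let the
resolvent family be compact for $t>0$. Assume that the linear system is
approximately controllable on $I$, and that (R), (F1), (F2)$'$, (H1)--(H3) and
(H6) hold. Then \eqref{DI} is approximately controllable on $I$.
\end{corollary}

\begin{proof}
The space $\V$ is reflexive by the Milman--Pettis theorem. By definition, a
resolvent family is strongly continuous and equals $\mathtt{I}$ at $0$, so
\textit{(K)} holds. Condition \textit{(H6)} implies \textit{(H6)}$'$, and Lemma
\ref{linear} gives \textit{(R)}$'$. Apply Theorem \ref{main}.
\end{proof}

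\begin{remark}
Some fixed point argument is to be expected, because Corollary \ref{cor} contains
Kakutani's theorem. Take $\V=\UU=\mathbb{R}^n$, $\Res(t)=B=\mathtt{I}$, $\F=0$
and $q_0=0$. Then $R(t)=t\mathtt{I}$, so \textit{(R)} holds. Let
$K\subset\mathbb{R}^n$ be nonempty, compact and convex, with nearest point
projection $\pi_K$. Let $\Psi:K\multimap K$ have nonempty convex values and
closed graph, and put $h(q)=\Psi(\pi_K(q(0)))$. The corollary yields a mild
solution $q$. Then $q(0)\in K$, and so $q(0)\in\Psi(q(0))$.
\end{remark}

\section{Applications}\label{sec5}
In the examples of \cite{JAM}, condition \textit{(R)} is checked by diagonalizing
the Gramians. In $\LL^p$ this calls for the Marcinkiewicz multiplier theorem or
the unconditionality of the Haar basis. Condition \textit{(R)}$'$ can be much
easier to check.

\begin{lemma}\label{dense}
Assume (K). If $B$ has dense range, then (R)$'$ holds with $C_0=M$.
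\end{lemma}

\begin{proof}
For $y=0$, take $u=0$. For $y\ne0$, choose $v\in\UU$ with $\|Bv\|<\|y\|$ and
$\|Bv-y\|<\varepsilon$. For $0<\sigma<a$, put
$u_\sigma=\sigma^{-1}\mathbf{1}_{[a-\sigma,a]}v$. Then
$\|Lu_\sigma\|_\infty\le M\|y\|$, and
\[
(Lu_\sigma)(a)=\frac1\sigma\int_0^\sigma\Res(\tau)Bv\,d\tau\to Bv
\quad\text{as }\sigma\to0 .
\]
Hence $u_\sigma$ has the required properties for small $\sigma$.
\end{proof}

\begin{ex}
We revisit the heat equation of \cite[Example 5.2]{JAM}. Let $\V=\LL^p(0,\pi)$
with $2\le p<\infty$, let $\UU=\LL^2(0,\pi)$ and $N=G=0$, and let $\mathscr{A}$
be the Dirichlet Laplacian. Then $\Res$ is the heat semigroup, which satisfies
\textit{(K)}. Let $H:\V^*\to\V$ be any bounded linear operator. Put
$v_k(\xi)=\sqrt{2/\pi}\sin k\xi$ and
\begin{gather*}
Bv=\sum_{k\ge1}e^{-k^l}(v,v_k)_{\LL^2}\,v_k,\qquad
\F(t,w)=\delta(t)\int_0^\pi\big(|w(\xi)|+\sin w(\xi)\big)\,d\xi,\\
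h(q)=\|q\|_\infty^{1/2}K .
\end{gather*}
Here $l>0$, $\delta\in\LL^1(I,\mathbb{R}^+)$, and $K\subset\V$ is any nonempty
compact convex set. The choice in \cite{JAM} is
$K=\{z\in W^{1,p}(0,\pi):|z|\le1,\ |z'|\le1\text{ a.e.}\}$.

The function $\F(t,\cdot)$ is Lipschitz with constant $2\pi^{1-1/p}\delta(t)$, so
\textit{(F1)} and \textit{(F2)}$'$ hold. Conditions \textit{(H1)}--\textit{(H3)}
follow from the compactness and convexity of $K$. We have
$\Phi_r=r^{1/2}\max_{z\in K}\|z\|$, so \textit{(H6)}$'$ holds, although
\textit{(H6)} fails unless $K=\{0\}$. The range of $B$ contains every $v_k$, and
is therefore dense in $\V$. By Lemma \ref{dense} and Theorem \ref{main}, the
system is approximately controllable on $I$.
\end{ex}

\section{Conclusion and Future Work}
Once the target is treated as a convex constraint, \cite[Theorem 4.7]{JAM}
follows from a finite net and one fixed point. The proof of Theorem \ref{main}
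uses the equation only through Lemma \ref{Lambda}, the growth of $\rho$, the
linearity of $L$ and condition \textit{(R)}$'$. It is natural to try it on other
models, such as the fractional ones of \cite{KDP}. The method depends on
compactness and convexity. We have not addressed the results of \cite{JAM} on
noncompact resolvent families, or those in which $h$ is only assumed to be
Lipschitz with closed bounded values.

\end{document}
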